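# How much amiability does the alliedness criterion need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot proved that allied closed sets satisfy a linear estimate for the distance to their intersection when the subdifferential is amiable on a power of the underlying space. We determine how far this assumption can be reduced. Let $X$ and $Z$ be separable Banach spaces with $\dim X\ge2$, and let $k\ge2$. Amiability on $Z$ yields the criterion for $k$ subsets of $X$, for every quasi-homotone subdifferential obeying Penot's six axioms, if and only if $X^k$ is a quotient of $Z$ or $X$ is an Asplund quotient of $Z$. In particular, for each $k$ there is such a subdifferential, lying between those of Fréchet and Hadamard, which is amiable on the product of $C[0,1]$ and the James space, and for which the criterion holds there for $k-1$ sets but fails for $k$ sets.

**Key words:** Alliedness, amiability, Asplund space, extremal principle, normal cone, quotient space, subdifferential

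## 1. Subdifferentials and amiability

We work in the axiomatic setting of Penot [12]. All spaces are real Banach spaces and all affine maps are continuous. For an affine map $L$, the symbols $L^*$ and $\ker L$ refer to its linear part. A space is a *quotient* of $Z$ if it is the image of $Z$ under a bounded operator.

A *subdifferential* assigns a set $\partial f(x)\subset V^*$ to each l.s.c. function $f:V\to\mathbb R\cup\{\infty\}$ on a Banach space $V$ and each $x\in V$, subject to the following axioms.

- (S1) The set $\partial f(x)$ is empty when $f(x)=\infty$.
- (S2) It depends only on the germ of $f$ at $x$.
- (S3) For convex $f$ it is the subdifferential of convex analysis.
- (S4) It contains $0$ when $x$ is a local minimizer.
- (S5) For $f(y,z)=g(y)+h(z)$, one has $\partial f(y,z)\subset\partial g(y)\times\partial h(z)$.
- (S6) For $c>0$ and $L$ affine and onto, one has $\partial(cg\circ L)(x)\subset cL^*\partial g(Lx)$.

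The *normal cone* to a closed set $S$ at $x\in S$ is $N(S,x):=\mathbb R_+\partial d_S(x)$, where $d_S$ is the distance to $S$. The subdifferential is *quasi-homotone* if, for every equivalent norm, $\partial d_S(x)\subset\partial f(x)$ whenever $x\in S$, $f\ge d_S$ and $f|_S=0$. Then $N$ does not depend on the norm ([12], Proposition 2.4).

The Fréchet subdifferential $\partial^F$ and the Hadamard (contingent) subdifferential $\partial^H$ are examples. They are even *homotone*: $f\ge g$ and $f(x)=g(x)$ imply $\partial g(x)\subset\partial f(x)$. Their normal cones are written $N^F$ and $N^H$.

**Definition 1.1.** ([12]) A *test* in $Z$ is a quadruple $(S,f,z_0,\varepsilon)$, where $S\subset Z$ is closed, $f$ is convex and 1-Lipschitzian, $z_0$ minimizes $f$ on $S$, and $\varepsilon>0$. Put $\Gamma:=\bigcup\{\partial f(z):z\in B(z_0,\varepsilon)\}$. A pair $(z,z^*)$ *passes* the test if $z\in S\cap B(z_0,\varepsilon)$ and $d(-z^*,\Gamma)<\varepsilon$. The subdifferential is **amiable on** $Z$ if every test in $Z$ is passed by a pair with $z^*\in N(S,z)$.

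**Definition 1.2.** ([12]) Closed sets $S_1,\dots,S_k$ are **allied** at $x_0\in S:=\bigcap_jS_j$ if, for all sequences $x_{j,n}\to x_0$ in $S_j$ and $x_{j,n}^*\in N(S_j,x_{j,n})$,
$$\Big\|\sum_jx_{j,n}^*\Big\|\to0\quad\Longrightarrow\quad\max_j\|x_{j,n}^*\|\to0.$$
We say that $\partial$ satisfies $(C_k)$ on $X$ if any $k$ closed subsets of $X$ allied at a point $x_0$ obey, for some $c>0$, the linear estimate
$$d_S\le c\,(d_{S_1}+\dots+d_{S_k})\quad\text{near }x_0.\tag{LE}$$

Theorem 3.7 of [12] derives $(C_k)$ from amiability. Its precise form, Proposition 3.9 there, uses amiability for a subset of $X^{k+1}$, or an exact variant for a subset of $X^k$. One may ask whether these powers are needed.

Amiability is a variant of Ioffe's trustworthiness [5] in which only one nonconvex object occurs. Ioffe [6], Lassonde [9] and Zhu [14] proved equivalences between fuzzy principles; see also [7]. To our knowledge these results do not settle the question. Neither does the Fréchet subdifferential. It has all the properties above on Asplund spaces, by Fabian's fuzzy sum rule [4], while on other spaces its failure comes from sets with no nonzero normals at all (see Mordukhovich and Shao [10]). A counterexample must have enough normals to pass every test, and yet too few to separate nonconvex sets.

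**Theorem 1.3.** *Let $X$ and $Z$ be separable, let $\dim X\ge2$ and let $k\ge2$. The following assertions are equivalent:*

*(a) every quasi-homotone subdifferential which is amiable on $Z$ satisfies $(C_k)$ on $X$;*

*(b) $X^k$ is a quotient of $Z$, or $X$ is Asplund and is a quotient of $Z$.*

*If $X$ is not Asplund and (b) fails, a subdifferential violating (a) can be chosen with $\partial^F\subset\partial\subset\partial^H$.*

The theorem follows from Propositions 2.2, 2.3, 3.3 and 5.2. It does not concern the metric or exact variants of amiability. Our counterexamples satisfy (S1)–(S6) and are quasi-homotone. We do not claim that they are homotone or performable in the sense of [12], or that $\partial f$ can be recovered from the normal cone to the epigraph of $f$. None of these properties is used in Proposition 3.9 of [12].

## 2. Sufficient conditions

Since $N(S,z)$ is a cone, the Lipschitz rate in Definition 1.1 is immaterial. A local minimum also suffices, because adding $c(\|\cdot-z_0\|-\rho)^+$, with $\rho$ small and $c$ large, makes it global.

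**Lemma 2.1.** *If $\partial$ is quasi-homotone and $L$ is affine and onto, then*
$$N(L^{-1}S,z)\subset L^*N(S,Lz),\qquad N(S\times S',(x,x'))\subset N(S,x)\times N(S',x').$$
*Moreover, amiability on $Z$ implies amiability on each quotient of $Z$.*

*Proof.* By the open mapping theorem, a multiple of $d_S\circ L$ majorizes $d_{L^{-1}S}$. Thus the first inclusion follows from (S6). The second follows from (S5) for the sum norm.

For the last assertion, pull a test back by $L$. One has $\partial(f\circ L)(z)=L^*\partial f(Lz)$ for continuous convex $f$, and $L^*$ is bounded below. The first inclusion then gives the required normal. □

The next proof is a variation on Penot's argument which saves one factor.

**Proposition 2.2.** *If $\partial$ is quasi-homotone and amiable on $Z$, and $X^k$ is a quotient of $Z$, then $\partial$ satisfies $(C_k)$ on $X$.*

*Proof.* Give $X^k$ the sum norm and let $f$ be the distance to the diagonal. Suppose (LE) fails. For each $n\ge3$ there are $u\in B(x_0,1/n)$ and $u_j\in S_j$ such that $\sum_j\|u-u_j\|<r/n$, where $r:=d_S(u)\le1/n$.

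Ekeland's principle gives a point $v$ of $\prod_jS_j$, within $r/2$ of $(u_j)_j$, which minimizes $f+(2/n)\|\cdot-v\|$ on this product. It is off the diagonal, since otherwise $d_S(u)\le r/2+r/n<r$.

Off the diagonal, each subgradient of $f$ has norm one and its components sum to zero. Amiability on $X^k$ and Lemma 2.1 therefore give normals $x_j^*$ to $S_j$, at points within $O(1/n)$ of $x_0$, with
$$\max_j\|x_j^*\|\ge1-3/n,\qquad\Big\|\sum_jx_j^*\Big\|\le3k/n.$$
Hence the sets are not allied. □

**Proposition 2.3.** *If $\partial$ is quasi-homotone and amiable on $Z$, and $X$ is an Asplund quotient of $Z$, then $\partial$ satisfies $(C_k)$ on $X$ for every $k$.*

*Proof.* If $x^*\in N^F(S,x)$, then $-x^*+\varepsilon\|\cdot-x\|$ has a local minimum on $S$ at $x$ for every $\varepsilon>0$. By amiability on $X$, the pair $(x,x^*)$ lies in the norm closure of the graph of $N(S,\cdot)$. Thus sets allied for $N$ are allied for $N^F$. By [4], $\partial^F$ is amiable on the Asplund space $X^k$, so Proposition 2.2 applies to it. □

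We shall use the Borwein–Preiss principle [2] in the following form.

**(BP)** *Let $K$ be a closed ball of a separable space and let $\eta>0$. There is $\delta>0$ with the following property. Suppose $C\subset K$ is closed, $\theta$ is continuous on $C$, and $z\in C$ satisfies $\theta(z)\le\inf_C\theta+\delta$. Then there is a continuous convex Gâteaux differentiable function $p$, with $\|p'\|\le\eta$ on $K$, such that $\theta+p$ attains its minimum on $C$ within $\eta$ of $z$.*

We also note that if $\theta$ is Lipschitzian near $z$, is Gâteaux differentiable at $z$, and has a local minimum on $S$ at $z$, then
$$-\theta'(z)\in N^H(S,z).\tag{1}$$
Indeed, $cd_S\ge\theta(z)-\theta$ near $z$ for some $c>0$.

Given a test, call $(z,\theta)$ *acceptable* if $z\in S$, $\|z-z_0\|<\varepsilon$, and $\theta$ is Lipschitzian and Gâteaux differentiable on a neighborhood $U$ of $z$ with $\sup_Ud(\theta'(\cdot),\Gamma)<\varepsilon$. Then $(z,-\theta'(z))$ passes the test.

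**Lemma 2.4.** *Every test in a separable space has an acceptable pair $(z,\theta)$ such that $z$ is a local minimizer of $\theta$ on $S$. In particular, $\partial^H$ is amiable on separable spaces.*

*Proof.* Take an equivalent norm $|\cdot|$ with strictly convex dual, and let $f_n$ be the infimal convolution of $f$ with $n|\cdot|^2$. Its conjugate is strictly convex on its domain, so $f_n$ is Gâteaux differentiable.

Given $\delta>0$, we have $f-\delta\le f_n\le f$ for large $n$. Then $z_0$ minimizes $f_n$ on $S$ up to $\delta$, and $f_n'(\zeta)$ is a $\delta$-subgradient of $f$ at $\zeta$. By the Brøndsted–Rockafellar theorem [3], $f_n'(\zeta)$ is within $\sqrt\delta$ of a subgradient of $f$ at a point within $\sqrt\delta$ of $\zeta$. Apply (BP) in a ball centered at $z_0$, with $\eta$ and $\delta$ small, and take $\theta=f_n+p$. The last assertion follows from (1). □

## 3. Removal of normals

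Normals cannot be removed from just one set, because Lemma 2.1 propagates the removal to products and inverse images. The following notion keeps track of this. Fix finitely many closed sets $E_i\subset X$, none of which is convex near any of its boundary points.

**Definition 3.1.** A **chart** of a closed set $S\subset V$ at $z\in S$ is a triple $(i,A,B)$ such that $(A,B):V\to X\times W$ is an affine surjection for some space $W$, $Az\in\operatorname{bd}E_i$, and
$$S=A^{-1}E_i\cap B^{-1}S'\quad\text{near }z$$
for some closed $S'\subset W$. If $z^*=A^*a+B^*b$, the triple $(i,Az,a)$ is the **reading** of $z^*$ in this chart.

The pair $(a,b)$ is unique when it exists. By Lemma 2.1 it exists for each $z^*\in N^H(S,z)$, and then $a\in N^H(E_i,Az)$ and $b\in N^H(S',Bz)$.

**Proposition 3.2.** *For each $i$ and $x\in\operatorname{bd}E_i$, let $\mathscr A_i(x)\subset X^*$ be a cone containing $0$. There is a quasi-homotone subdifferential $\partial\subset\partial^H$ such that $N(S,z)$ consists of the elements of $N^H(S,z)$ all of whose readings $(i,x,a)$ satisfy $a\in\mathscr A_i(x)$. If the sets $E_i$ have no nonzero Fréchet normals, then $\partial^F\subset\partial$.*

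*Proof.* Call a functional *forbidden* for $(S,z)$ if it has a reading $(i,x,a)$ with $a\notin\mathscr A_i(x)$. Call $z^*$ *rejected* for $(f,z)$ if one can write
$$f=g\circ L+h\circ M\ \text{ near }z,\qquad z^*=L^*v^*+M^*w^*,\tag{2}$$
where $(L,M)$ is an affine surjection onto a product of two spaces, $g$ and $h$ are l.s.c., $g$ has a local minimum at $Lz$, and $v^*$ is forbidden for $(\{g\le g(Lz)\},Lz)$. Define $\partial f(z)$ by deleting the rejected elements from $\partial^Hf(z)$.

Axioms (S1) and (S2) are clear, and (S4) holds because $0$ is never rejected. A representation (2) persists when one adds a function of a new variable, composes with an affine surjection, or multiplies by a positive constant. Hence (S5) and (S6) are inherited from $\partial^H$.

Suppose $f$ is convex and (2) holds. Restricting to the slice $\{M=Mz\}$, on which $L$ is open, shows that $g$ is convex near $Lz$. The same argument in the chart shows that some $E_i$ is convex near a boundary point, which is excluded. This proves (S3). Likewise, if $z^*\in\partial^Ff(z)$, these restrictions show that $v^*\in\partial^Fg(Lz)$ and that $a$ is a Fréchet normal to $E_i$. This proves the last assertion.

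Finally, let $z$ be a local minimizer of $f$. We claim that $z^*$ is rejected exactly when it is forbidden for $(\{f\le f(z)\},z)$. If it is forbidden, use (2) with $g=f$. Conversely, (2) implies that $h$ has a local minimum at $Mz$, so that near $z$
$$\{f\le f(z)\}=L^{-1}\{g\le g(Lz)\}\cap M^{-1}\{h\le h(Mz)\}.$$
A chart $(i,A,B)$ forbidding $v^*$ then gives the chart $(i,AL,(BL,M))$ forbidding $z^*$.

Applied to $d_S$, the claim gives the description of $N$. It also gives quasi-homotonicity: $\partial^H$ is homotone, and a l.s.c. function $f\ge d_S$ vanishing on $S$ has the same minimizers as $d_S$. □

The identity chart, with $W=\{0\}$, shows that $N(E_i,x)\subset\mathscr A_i(x)$. This already settles the easy case of necessity.

**Proposition 3.3.** *If $X$ is not a quotient of $Z$, assertion (a) of Theorem 1.3 fails.*

*Proof.* Write $X=Y\times\mathbb R$ and choose an injective bounded operator $J:Y\to\ell_2$. Apply Proposition 3.2 to the single set $E_1=\{(y,t):t\ge-\|Jy\|^2\}$, with $\mathscr A_1(x)=\{0\}$. No subset of $Z$ has a chart, so $\partial$ is amiable on $Z$ by Lemma 2.4.

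Let $S_1=E_1$, $S_2=\{(y,t):t\le-2\|Jy\|^2\}$ and $S_j=X$ for $j>2$. Only $S_2$ can have nonzero normals, so these sets are allied at $0$. Their intersection is $\{0\}$, whereas $d_{S_j}(ry,0)=O(r^2)$ for each $y\in Y\neq\{0\}$. Thus (LE) fails. □

## 4. Rigid sets

In this section $X=Y\times\mathbb R$ is separable and not Asplund, so that $Y^*$ is not separable. Let $\Omega=\{0,1\}^{\mathbb N}$. We write $[\sigma]$ for the cylinder determined by a finite word $\sigma$, and $s|n$ for the first $n$ digits of $s\in\Omega$. The following tool is due to Stegall.

**Lemma 4.1.** ([13]) *There are a bounded operator $T:Y\to C(\Omega)$ and vectors $e_\sigma\in Y$ with $\|e_\sigma\|\le2$ and $Te_\sigma=1_{[\sigma]}$ for every word $\sigma$.*

*Proof.* Theorem 1 of [13] gives a bounded operator $T_0:Y\to C(\Omega)$ and vectors $x_\sigma$ of norm at most $2$ with $\sum_\sigma\|T_0x_\sigma-1_{[\sigma]}\|<1/2$.

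The functions $1$ and $1_{[\sigma0]}$ have the biorthogonal functionals $\delta_{111\dots}$ and $\delta_{\sigma0111\dots}-\delta_{\sigma111\dots}$, of norm at most $2$. Hence there is an operator $Q$ on $C(\Omega)$ with $\|Q-I\|<1$ which maps $1_{[\sigma]}$ to $T_0x_\sigma$ whenever $\sigma$ is empty or ends in $0$. Put $Ty(s)=(Q^{-1}T_0y)(s_10s_20\dots)$ and $e_\sigma=x_{\sigma_10\dots\sigma_n0}$. □

Set $b_s:=T^*\delta_s$. Evaluating at $e_{s|n}$ and letting $n\to\infty$, we obtain for every signed measure $\mu$ on $\Omega$
$$|\mu(\{s\})|\le2\|T^*\mu\|.\tag{3}$$
Fix pairwise disjoint cylinders $\Omega_1,\dots,\Omega_k$, with indices read modulo $k$.

**Lemma 4.2.** *Let $s\in\Omega_i$, let $u\ge0$ be continuous on $\Omega_i$ with $u(s)=0$, and let $\rho>\max u$. There is $v\in Y$ with $\|v\|\le2\rho$ such that $Tv=0$ off $\Omega_i$ and $Tv(s)-Tv(\omega)>u(\omega)$ for all $\omega\in\Omega_i\setminus\{s\}$.*

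*Proof.* Write $\Omega_i=[s|n_0]$. Choose $r_n\downarrow0$ with $\max_{[s|n]}u<r_n\le\rho$ for $n\ge n_0$, and put $v=\sum_{n\ge n_0}(r_n-r_{n+1})e_{s|(n+1)}$. For $\omega\in[s|n]\setminus[s|(n+1)]$ one has $Tv(s)-Tv(\omega)=r_n$. □

Choose a bounded injective operator $J:Y\to\ell_2$ with dense range. For $1\le i\le k$ define
$$g_i(y)=\max_{s\in\Omega_i}b_s(y),\qquad\psi_i(y)=\|Jy\|^{2i+4}+\sum_n2^{-n}\big((Jy)_n^2+(Jy)_n^3\big),$$
$$\varphi_i=g_{i+1}-g_i+\psi_i,\qquad E_i=\operatorname{epi}\varphi_i.$$
The concave term $-g_i$ will give us a choice of normals, and the polynomial $\psi_i$ serves to destroy symmetries.

Recall that $\partial g_i(y)$ consists of the functionals $T^*\mu$, with $\mu$ a probability measure on the set of maximizers of $Ty$ in $\Omega_i$. If this set is a singleton $\{s\}$, we say that the point $(y,\varphi_i(y))$ of $E_i$ has **label** $s$.

**Lemma 4.3.** *If $a\in N^H(E_i,(y,\varphi_i(y)))$ is nonzero, the point has a label $s$, and*
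$$a=\lambda\big(T^*\mu-b_s+\psi_i'(y),-1\big)\tag{4}$$
*with $\lambda>0$ and $\mu$ a probability measure on $\Omega_{i+1}$. The set $E_i$ has no nonzero Fréchet normals and is not convex near any boundary point.*

*Proof.* The function $\varphi_i$ is locally Lipschitzian and directionally differentiable. The contingent cone to $E_i$ is thus the epigraph of $\varphi_i'(y;\cdot)$, and $a=\lambda(y^*,-1)$ with $\lambda>0$ and $y^*\le\varphi_i'(y;\cdot)$. For each maximizer $s\in\Omega_i$ we get $y^*-\psi_i'(y)+b_s\in\partial g_{i+1}(y)$. By (3), this cannot hold for two different points $s$. This proves (4).

For $r>0$, choose a cylinder $[\sigma]\subset\Omega_i\setminus\{s\}$ on which $Ty\ge g_i(y)-r/2$. Then
$$\varphi_i(y+re_\sigma)-\varphi_i(y)-r\langle y^*,e_\sigma\rangle\le-r/2+O(r^2),$$
so $a$ is not a Fréchet normal. If $E_i$ were convex near a boundary point, it would have a nonzero local support functional there, since its interior is dense in it. That functional would be a Fréchet normal. □

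**Proposition 4.4.** *Let $x_0\in\operatorname{bd}E_i$.*

*(a) If an affine automorphism $\Phi$ of $X$ maps the germ of $E_i$ at $x_0$ onto the germ of $E_j$ at $\Phi x_0$, then $i=j$ and $\Phi$ is the identity.*

*(b) If $\|h\|<\rho$ and $x\pm h\in E_i$ for all $x\in E_i\cap B(x_0,\rho)$, then $h=0$.*

*(c) If $R$ is a bounded operator on $X$ and $x+R(x'-x)\in E_i$ for all $x,x'\in E_i$ near $x_0$, then $R=0$ or $R=I$.*

*Proof.* For $s\in\Omega_i$ and $s'\in\Omega_{i+1}$, consider the convex set of those $y$ for which $s$ and $s'$ are the only maximizers of $Ty$ in these two cylinders. We call it a *cell*. On it,
$$\varphi_i=\ell+\psi_i,\qquad\varphi_i'=\ell+\psi_i',\qquad\text{where }\ell=b_{s'}-b_s.$$
By Lemma 4.2 the union of the cells is dense. It is exactly the set where $\varphi_i$ is Gâteaux differentiable: at such a point the proof of Lemma 4.3 shows that $g_i$ is differentiable, and hence so is $g_{i+1}$.

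A polynomial identity valid on a nonempty relatively open part of a cell holds on all of $Y$. Indeed, let $y$ lie in that part and let $h\in Y$. Apply Lemma 4.2 to $|Th-Th(s)|$ on $\Omega_i$ and to $|Th-Th(s')|$ on $\Omega_{i+1}$, and let $v$ be the sum of the two vectors obtained. Then $y+\alpha v+\beta h$ lies in the cell whenever $|\beta|\le\alpha$. The identity therefore holds on an open set of pairs $(\alpha,\beta)$, and hence at $(0,1)$.

(a) The boundary points lying over cells are those at which the contingent cone is a half-space. Thus $\Phi$ preserves them near $x_0$ and transports their normal rays. Take a small convex part of a cell, over which the graph is close to $x_0$. On it the normal $(\varphi_i',-1)$ is norm continuous, so $\varphi_j'-\psi_j'$ is norm continuous along the image. By (3), distinct functionals of the form $b_{s'}-b_s$ are at least $1/2$ apart. Hence $\varphi_j'-\psi_j'$ has a constant value $\bar\ell$ there.

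Write $\Phi(y,t)=(Gy+tw+y_0,\ \xi(y)+\lambda t+t_0)$ and $P=\ell+\psi_i$. By the extension principle just proved,
$$\xi(y)+\lambda P(y)+t_0=(\bar\ell+\psi_j)\big(Gy+P(y)w+y_0\big)\qquad(y\in Y).$$
If $w\ne0$, the right side has degree $(2i+4)(2j+4)$ on each line through $0$, which exceeds the degree of the left side. Thus $w=0$. It follows that $\lambda\ne0$, that $G$ is invertible, and that $\psi_j(Gy+y_0)-\lambda\psi_i(y)$ is affine in $y$. We compare homogeneous parts.

- The top degree gives $i=j$ and $JG=\rho OJ$, where $O$ is orthogonal on $\ell_2$, $\rho>0$ and $\rho^{2i+4}=\lambda$.
- Degree $2i+3$ gives $\langle JGy,Jy_0\rangle=0$ for all $y$, so $y_0=0$.
- Degree two gives $\rho^2O^*\Lambda O=\lambda\Lambda$, where $\Lambda=\operatorname{diag}(2^{-n})$. Taking norms yields $\rho=\lambda=1$. Then $O$ commutes with $\Lambda$, so it is diagonal with entries $\pm1$.
- Degree three gives $O=I$.

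Hence $\Phi(y,t)=(y,t+\xi(y)+t_0)$. Since $\Phi$ preserves the graph of $\varphi_i$ locally, it is the identity.

(b) Translation by $h$ maps the germ at $x_0$ onto the germ at $x_0+h$. Apply (a).

(c) Let $x$ be a boundary point near $x_0$ lying over a point $y$ of a cell, with normal $\nu(y)=(\ell+\psi_i'(y),-1)$. If $\langle\nu(y),h\rangle<0$, then $x+rh\in E_i$ for small $r>0$. Hence $x+rRh\in E_i$, and $\langle\nu(y),Rh\rangle\le0$. It follows that
$$R^*\nu(y)=\lambda(y)\nu(y),\qquad\lambda(y):=-\langle\nu(y),R(0,1)\rangle,$$
with $\lambda(y)\ge0$. The displayed identity is polynomial, so it extends to $Y$. Then $|\lambda(\cdot)|\le\|R\|$, and the polynomial $\lambda(\cdot)$ is constant.

The functionals $\nu(y)$ separate the points of $X$, because $r\mapsto\psi_i'(rh)h$ is nonconstant for $h\in Y\setminus\{0\}$. Thus $R=\lambda I$ with $\lambda\ge0$. Exchanging $x$ and $x'$ gives $1-\lambda\ge0$. If $0<\lambda<1$, the closed set $E_i$ would be convex near $x_0$, contrary to Lemma 4.3. □

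Two charts $(i,A,B)$ and $(j,\bar A,\bar B)$ of $S$ at $z$ are **equivalent** if every element of $N^H(S,z)$ has the same reading in both. They are **independent** if $\ker B\subset\ker\bar A$ and $\ker\bar B\subset\ker A$.

**Proposition 4.5.** *Two charts of a set at the same point are equivalent or independent.*

*Proof.* After translations, $z=0$ and the four maps are linear. Near $0$ we have
$$S=A^{-1}E\cap B^{-1}S'=\bar A^{-1}\bar E\cap\bar B^{-1}\bar S',$$
where $E,\bar E$ are translates of $E_i,E_j$ with $0$ on their boundaries. By the open mapping theorem, small elements of $E\times S'$ or of $\bar E\times\bar S'$ lift to small elements of $S$.

If $h\in\ker\bar A\cap\ker\bar B$ is small, then $\zeta\pm h\in S$ for all small $\zeta\in S$. Proposition 4.4(b) gives $Ah=0$. By this and the symmetric statement, there are bounded operators with
$$A=R\bar A+Q\bar B,\qquad\bar A=\bar RA+\bar QB.$$

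Lift small pairs $(x,w),(x',w')\in E\times S'$ to $\zeta,\zeta'\in S$. Then lift $(\bar A\zeta',\bar B\zeta)$ to a small $\zeta''\in S$. We obtain
$$A\zeta''=x+R\bar R(x'-x)+R\bar Q(w'-w)\in E.$$
Taking $w=w'$ and using Proposition 4.4(c), we get $R\bar R\in\{0,I\}$. Taking $x=x'$ and using Proposition 4.4(b), we get $R\bar Qw=0$ for small $w\in S'$. Therefore
$$R\bar A\zeta=R\bar RA\zeta\quad\text{for small }\zeta\in S.\tag{5}$$
The symmetric statements hold too. In particular, $\bar RR\in\{0,I\}$.

Suppose $R\bar R=0$. By (5), $R$ vanishes on $\bar E$ near $0$, hence on a nonempty open set. So $R=0$. Then $\bar RR=0$, and by symmetry $\bar R=0$. The charts are independent.

Suppose $R\bar R=I$. Then $\bar RR\neq0$, so $\bar RR=I$. By (5), $\bar R$ maps the germ of $E$ onto that of $\bar E$. Proposition 4.4(a) shows that $i=j$, that the two base points in $E_i$ agree, and that $\bar R=I$.

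It remains to compare readings. Let $z^*=A^*a+B^*b=\bar A^*\bar a+\bar B^*\bar b$ belong to $N^H(S,0)$. Choose a small interior point $x$ of $E$ and a small $\zeta\in S$ with $\bar A\zeta=x$ and $\bar B\zeta=0$. By (5), $A\zeta=x$. For $h\in\ker B$ and all small real $r$, we have $\zeta+rh\in S$, whence $r\bar Bh\in\bar S'$. Since $\bar b\in N^H(\bar S',0)$, this gives $\langle\bar b,\bar Bh\rangle=0$. Consequently
$$\langle a,Ah\rangle=\langle z^*,h\rangle=\langle\bar a,\bar Ah\rangle=\langle\bar a,Ah\rangle.$$
As $A(\ker B)=X$, we conclude that $a=\bar a$. □

## 5. Allied sets without a linear estimate

We keep the notation of Section 4. In the next two propositions $Z$ is separable and **$X^k$ is not a quotient of $Z$**. The main step is to pass any test while avoiding a prescribed small set of labels.

**Proposition 5.1.** *Let $D\subset\Omega$ have cardinality less than the continuum $\mathfrak c$. Every test in $Z$ is passed by a pair $(z,z^*)$ such that $z^*\in N^H(S,z)$ has at most $k-1$ distinct readings $(i,x,a)$, and in each of them $x$ has a label outside $D$.*

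*Proof.* Given charts $(i_j,A_j,B_j)$ and points $s_j\in\Omega_{i_j}$, write $A_j\zeta=(y_j(\zeta),t_j(\zeta))$ and put
$$q_j=(g_{i_j}-b_{s_j})\circ y_j\ge0,\qquad H_j=t_j-\varphi_{i_j}\circ y_j-q_j.$$
Note that $H_j(\zeta)\ge0$ implies $A_j\zeta\in E_{i_j}$.

A *configuration of order $m$* consists of an acceptable pair $(z,\theta)$ and $m$ pairwise independent charts of $S$ at $z$ such that:

- each point $A_jz$ has a label $s_j\notin D$;
- $z$ is a local minimizer of $\theta$ on $\Sigma:=\{\zeta\in S:H_j(\zeta)\ge0\text{ for }j\le m\}$.

Lemma 2.4 provides a configuration of order $0$. The linear part of $A_j$ maps $\ker B_j$ onto $X$, while those of the other $A_l$ vanish there. Thus $(A_1,\dots,A_m)$ is onto $X^m$, and $m<k$. Fix a configuration of maximal order.

For each chart, choose $n_j\in\ker B_j$ which the linear part of $A_j$ sends to $(0,1)$. We shall use the following property of pairwise independent charts at $z$, proved by adding the vectors one at a time.

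**(M)** If $\zeta\in S$ is near $z$, the vectors $h_j\in\ker B_j$ are small, and $\zeta'=\zeta+\sum_jh_j$ satisfies $A_j\zeta'\in E_{i_j}$ for all $j$, then $\zeta'\in S$.

*Step 1: every chart at $z$ is equivalent to one of the $m$ chosen charts.* Otherwise, Proposition 4.5 gives a chart independent of all of them, which we number $m+1$. We construct a configuration of order $m+1$. Fix a small closed ball $K$ about $z$ and let $\eta>0$ be small. The constants in $O(\eta)$ below do not depend on $s_{m+1}$.

Every nonempty open subset of $\Omega$ has cardinality $\mathfrak c$. We can therefore choose $s_{m+1}\in\Omega_{i_{m+1}}\setminus D$ with $q_{m+1}(z)$ as small as we wish, and at most $\eta$. By (M), the point $z+q_{m+1}(z)n_{m+1}$ belongs to
$$\Sigma_+:=\{\zeta\in\Sigma:H_{m+1}(\zeta)\ge0\},$$
while $\theta\ge\theta(z)$ on $\Sigma_+\cap K$. So (BP) gives a perturbation $p$, with $\|p'\|\le\eta$ on $K$, and a minimizer $z'=z+O(\eta)$ of $\theta+p$ on $\Sigma_+\cap K$.

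We now restore the labels. For $j\le m+1$, the numbers $q_j(z')$ and $\tau_j:=H_j(z')\ge0$ are $O(\eta)$. Apply Lemma 4.2 to the positive part of $Ty_j(z')-b_{s_j}(y_j(z'))$. It gives $v_j=O(\eta)$ such that $Tv_j=0$ off $\Omega_{i_j}$ and $s_j$ is the only maximizer of $T(y_j(z')+v_j)$ in $\Omega_{i_j}$. Choose $h_j=O(\eta)$ in $\ker B_j$ which the linear part of $A_j$ sends to $(v_j,0)$. Define
$$c_j(\zeta)=\psi_{i_j}(y_j(\zeta)+v_j)-\psi_{i_j}(y_j(\zeta))-b_{s_j}(v_j)-\tau_j,$$
$$\Psi(\zeta)=\zeta+\sum_{j\le m+1}\big(h_j+c_j(\zeta)n_j\big).$$
Translation by $v_j$ leaves $g_{i_j+1}$ unchanged, so
$$y_j\circ\Psi=y_j+v_j,\qquad H_j\circ\Psi=H_j-\tau_j.$$
Since $c_j$ depends only on $y_j$, the map $\Psi$ has a polynomial inverse. Both maps are $O(\eta)$-close to the identity in the $C^1$ sense on bounded sets.

Put $z_1=\Psi(z')$. Then $H_j(z_1)=q_j(z_1)=0$, so $A_jz_1$ is a boundary point of $E_{i_j}$, and its label is $s_j$. By (M), $z_1\in\Sigma_+$. For small $\eta$, all $m+1$ charts are therefore charts at $z_1$. Again by (M), and because $\tau_j\ge0$, the map $\Psi^{-1}$ sends the points of $\Sigma_+$ near $z_1$ into $\Sigma_+\cap K$. Hence
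$$\theta_1:=(\theta+p)\circ\Psi^{-1}$$
has a local minimum on $\Sigma_+$ at $z_1$. Near $z_1$ we have $\theta_1'=\theta'\circ\Psi^{-1}+O(\eta)$, so $(z_1,\theta_1)$ is acceptable for small $\eta$. This contradicts maximality.

*Step 2: $z^*:=-\theta'(z)$ belongs to $N^H(S,z)$.* By (M), the Lipschitzian map
$$\pi(\zeta)=\zeta+\sum_{j\le m}q_j(\zeta)n_j$$
sends the points of $S$ near $z$ into $\Sigma$. Since $A_jz$ has label $s_j$, the function $q_j$ vanishes at $z$ together with its Gâteaux derivative. Thus $\theta\circ\pi$ has a local minimum on $S$ at $z$, with derivative $\theta'(z)$, and (1) applies.

The pair $(z,z^*)$ passes the test, and Step 1 gives the assertions about its readings. □

**Proposition 5.2.** *There is a quasi-homotone subdifferential with $\partial^F\subset\partial\subset\partial^H$ which is amiable on $Z$ and does not satisfy $(C_k)$ on $X$.*

*Proof.* We select normals by a transfinite induction of the kind used for Bernstein sets. As $Z$ is separable, its tests can be indexed by the ordinals $\alpha<\mathfrak c$.

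At stage $\alpha$, let $D_\alpha$ be the set of all atoms of the measures recorded at earlier stages. Each stage records finitely many probability measures, so $|D_\alpha|<\mathfrak c$. Apply Proposition 5.1 to the test of index $\alpha$ with $D=D_\alpha$. Record each reading $(i,x,a)$ with $a\ne0$ of the resulting normal, together with a pair $(s,\mu)$ representing it as in (4).

Let $\mathscr A_i(x)$ consist of $0$ and the positive multiples of the functionals recorded with index $i$ and point $x$. Proposition 3.2 and Lemma 4.3 give a quasi-homotone subdifferential between $\partial^F$ and $\partial^H$. It retains every selected normal, so it is amiable on $Z$.

The records have the following property.

**(R)** If $(s_i,\mu_i)$ is recorded with index $i$ for each $i=1,\dots,k$, then $\mu_{i-1}(\{s_i\})=0$ for some $i$.

Indeed, let $\alpha_i$ be the stage of the $i$-th record. If $s_i$ is an atom of $\mu_{i-1}$, then $s_i\notin D_{\alpha_i}$ forces $\alpha_{i-1}\ge\alpha_i$. If this held around the whole cycle, all $k$ records would come from a single stage. But a stage has at most $k-1$ records.

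Put $\gamma_i=1$ for $i<k$ and $\gamma_k=1-k$, and define
$$S_i=\{(y,t):\gamma_it\ge\varphi_i(y)\}.$$

*The estimate (LE) fails at $0$.* Adding the $k$ inequalities gives $\sum_i\psi_i(y)\le0$. Since $\psi_i(y)>0$ for $0<\|Jy\|<1$, a common point near the origin has $y=0$, and then $t=0$. So $0$ is isolated in $\bigcap_iS_i$. On the other hand, $Te_\emptyset=1$, so all the $g_i$ agree at $re_\emptyset$. Hence $d_{S_i}(re_\emptyset,0)=O(r^2)$ for every $i$.

*The sets are allied at $0$.* Let $x_i^*\in N(S_i,(y_i,t_i))$. By Lemma 2.1 and the inclusion $N(E_i,x)\subset\mathscr A_i(x)$, either $x_i^*=0$ or
$$x_i^*=\lambda_i\big(T^*\mu_i-b_{s_i}+\psi_i'(y_i),-\gamma_i\big),$$
where $\lambda_i>0$ and $(s_i,\mu_i)$ is recorded with index $i$. In the first case put $\lambda_i=0$ and omit the corresponding terms below. Set
$$y^*=\sum_i\lambda_iT^*(\mu_i-\delta_{s_i}),\qquad\lambda=\max_i\lambda_i.$$
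Among the measures $\mu_l$, only $\mu_{i-1}$ charges $\Omega_i$. Thus (3) gives, whenever $\lambda_i>0$,
$$\lambda_i\le\lambda_{i-1}\mu_{i-1}(\{s_i\})+2\|y^*\|.$$
In particular, $\lambda_i\le\lambda_{i-1}+2\|y^*\|$ for all $i$. Moreover, $\lambda_i\le2\|y^*\|$ for at least one $i$, either because some $\lambda_i$ vanishes or by (R). Going around the cycle, we obtain
$$\lambda\le2k\|y^*\|\le2k\Big\|\sum_ix_i^*\Big\|+2k^2\lambda\max_i\|\psi_i'(y_i)\|.$$
Since $\psi_i'$ is continuous and $\psi_i'(0)=0$, we get $\lambda\le4k\|\sum_ix_i^*\|$ when the points are near $0$. There $\|x_i^*\|$ is at most a fixed multiple of $\lambda$. Hence the sets are allied. □

This completes the proof of Theorem 1.3. Translating $S_1$ by $(0,r)$ with $r>0$ makes the intersection empty in a fixed neighborhood of $0$. So the same sets also violate the approximate extremal principle of [10] for the cone $N$.

Taking $Z=X$ answers the question raised in Section 1.

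**Corollary 5.3.** *Let $X$ be separable and let $k\ge2$. Every quasi-homotone subdifferential amiable on $X$ satisfies $(C_k)$ on $X$ if and only if $X$ is Asplund or $X\times X$ is a quotient of $X$.*

*Proof.* The space $X^k$ is a quotient of $X$ exactly when $X^2$ is. Spaces of dimension at most one are covered by Proposition 2.3. □

Thus amiability on the space itself suffices for $C[0,1]$, which is isomorphic to its square. It also suffices for the James space $\mathcal J$, which is Asplund. For their product, each additional set requires an additional factor.

**Corollary 5.4.** *Let $X=C[0,1]\times\mathcal J$ and $k\ge2$. There is a quasi-homotone subdifferential between $\partial^F$ and $\partial^H$ which is amiable on $X,\dots,X^{k-1}$, satisfies $(C_j)$ on $X$ for all $j<k$, and does not satisfy $(C_k)$ on $X$.*

*Proof.* The space $X$ is separable and not Asplund. By Lemma 2.1, Proposition 2.2 and Theorem 1.3, it suffices to show that $\mathcal J^k$ is not a quotient of $X^{k-1}$. We count dimensions as in Bessaga and Pełczyński [1], using $\dim\mathcal J^{**}/\mathcal J=1$ ([8]).

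A surjection would induce a surjection of $(X^{k-1})^{**}/X^{k-1}$ onto the $k$-dimensional space $(\mathcal J^k)^{**}/\mathcal J^k$. The space $\mathcal J^k$ contains no copy of $c_0$, since its bidual is separable. By Pełczyński's theorem [11], every bounded operator from $C[0,1]$ into such a space is weakly compact. The summands coming from $C[0,1]$ are therefore sent to zero, and the induced map has rank at most $k-1$, a contradiction. □
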